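# A Short Entropy Proof for the Number of Graphs with a Given Histogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a rooted graph $F$, and record for each vertex of a large graph the number of copies of $F$ rooted there. Stein Ioushua and Shayevitz bounded the number of graphs for which the normalized distribution of these counts is within Kolmogorov–Smirnov distance $\delta$ of a reference distribution $p$. Their bounds are maximum entropy problems on a fixed number of vertices under $d$ density constraints. We give a short proof of their theorem from the chain rule, Pinsker's inequality and elementary estimates, without a regularity lemma, a counting lemma or graph limits. The proof applies to every atomless $p$, provided that $d$ is large enough in terms of $p$ and $\delta$, as the original argument also requires. For $\delta<1/2$ the error vanishes as the graph grows, with no further regularity condition. For $1/2\le\delta<1$ the upper bound carries an arbitrarily small additive constant.

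## 1 Introduction

Consider a dense graph on $n$ vertices about which we have only a rough local census. We might know, for instance, approximately what fraction of the vertices lie in at most $x$ triangles, for each $x$. The graphs consistent with such a census for a rooted graph $F$ form an *$F$-histogram*. How large is this set? Stein Ioushua and Shayevitz [1] showed that its exponent lies between the values of two maximum entropy problems whose dimension does not depend on $n$. This paper gives a simpler proof of their result.

**Contribution and techniques.** We keep the first idea of [1], which is to express the moments of the $F$-degree distribution as subgraph densities. The substantial task is then to count graphs with prescribed densities. In [1] this takes Szemerédi's regularity lemma, a counting lemma, estimates for the number and sizes of Szemerédi type classes, and a perturbation argument governed by a Jacobian.

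We replace these steps by one lemma. Choose a graph uniformly from the set to be counted, and reveal the neighborhoods of a few vertices. The edges among $k$ other vertices are then nearly independent, and their conditional probabilities form the $k$-vertex random graph that the upper bound asks for. This way of conditioning is due to Kozma and Samotij [2], who applied it to the edges of a triangle. Applying it to a whole $k$-set produces the finite-dimensional problem directly and treats all constraints at once.

For the lower bound we blow up a $k$-vertex random graph. A test against one explicit polynomial replaces the smoothing inequality used in [1]. The result holds for atomless $p$ and sufficiently many constraints, with vanishing error when $\delta<1/2$.

**Motivation.** The theorem of [1] is meant as a graph counterpart of the method of types. For sequences, the size of a type class is bounded by computing the entropy of a uniformly chosen member. Our proof shows that essentially the same computation works for histograms of graphs.

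**Organization.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the theorem and compares it with [1]. Section 5 proves the conditioning lemma, and Section 6 deduces the theorem. Section 7, which is not needed for the proof, relates our bounds to the effective radius of [1]. Section 8 concludes.

## 2 Related work

We know of no proof of the histogram theorem other than that of [1]. There are, however, several approaches to the underlying problem of counting graphs with given densities.

The large deviation principle of Chatterjee and Varadhan [3] and the entropy bound of Hatami, Janson and Szegedy [4] answer it in terms of graphons, and rest on regularity and graph limit theory. Lubetzky and Zhao [5, Section 5] give a finite argument for upper tails using the weak regularity lemma. Dupuis and Medvedev [6] combine the chain rule with a martingale inequality, a union bound over cuts, and compactness of graphon space. These approaches approximate a graph in cut distance, and need a counting lemma to return to densities. The mean-field bounds of [7, 8] instead require a complexity estimate for gradients, and lead to problems whose dimension grows with $n$.

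The closest argument to ours is that of Kozma and Samotij [2, Section 3] for the lower tail of the triangle count in $G(n,1/2)$. The sequence of conditional entropies in our Lemma 1, the pigeonhole step and the use of Pinsker's inequality all appear there. Their conclusion is a bound by a maximum over $n$-vertex random graphs under one constraint. Our version never forms an $n$-vertex optimization problem, so there is no dimension to reduce afterwards.

Lemma 1 can be read as a finite Aldous–Hoover theorem that keeps track of entropy. See Austin [9] for the infinite theorem, Berta, Gavalakis and Kontoyiannis [10] for a similar argument for sequences, and Ishigami [11] for regularization by sampled vertices. The vertex sampling and blow-up estimates are standard in graph limit theory [12]. Lemma 3(b) is Esseen's smoothing argument [13] with a polynomial version of the Fejér kernel. We prove all these steps in full.

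## 3 Preliminaries and Notation

For distributions $p,q$ on $[0,1]$ with distribution functions $P,Q$, let
$$\mathsf{KS}(p,q)=\sup_x|P(x)-Q(x)|,\qquad S_p(a)=\sup_x p([x,x+a]).$$
Vector inequalities are entrywise, and a scalar in place of a vector denotes a constant vector. Logarithms are natural, and $\log 0=\max\emptyset=-\infty$.

We write $H$ for entropy and $h$ for the binary entropy function. We use the chain rule, the fact that conditioning does not increase entropy, and Pinsker's inequality $\mathrm{TV}(\mu,\nu)\le\sqrt{D(\mu\|\nu)/2}$ between total variation distance and relative entropy [14].

Graphs are simple, and we count labeled graphs on $[n]$. Passing to unlabeled graphs divides a count by a factor between $1$ and $n!=e^{o(n^2)}$, so our theorems hold for unlabeled graphs too.

An injection $V(F)\to V(G)$ is an *embedding* if it maps edges to edges. The *density* $t(G,F)$ is the fraction of injections that are embeddings. A *model* on $k$ vertices is an array $S=(s_{ij})_{1\le i<j\le k}$ in $[0,1]$. It describes the random graph $\Gamma$ on $[k]$ with independent edges of probabilities $s_{ij}$. We put
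$$t(S,F)=\mathbb E\,t(\Gamma,F),\qquad H(S)=\sum_{i<j}h(s_{ij}).$$
If the array $S$ is itself random, these two functions of $S$ are random variables. For a family $\mathcal F$ of $d$ graphs, $\boldsymbol t(\cdot,\mathcal F)$ is the vector of their densities, and $\bar r\ge2$ is the largest number of vertices of a member.

We repeatedly use the following *collision bound*. Two independent uniform injections of an $r$-set into an $N$-set have intersecting images with probability at most $r^2/N$. Hence conditioning on disjoint images changes any probability by at most $r^2/N$.

## 4 Problem Setting and Main Result

Let $F$ be a rooted graph with $f\ge1$ edges. The *normalized $F$-degree* of a vertex $u$ of $G$ is the fraction of embeddings among the injections that send the root to $u$. Let $p_G^F$ be the distribution of this quantity for a uniform vertex $u$, and define
$$\mathsf{Hist}(p,F,\delta)=\{G\text{ on }[n]:\ \mathsf{KS}(p_G^F,p)\le\delta\}.$$

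Let $F^m$ consist of $m$ copies of $F$ glued at the root, and let $\mathcal F^d=\{F^1,\dots,F^d\}$. Write $\boldsymbol\phi(p)=(\mathbb EX^m)_{m=1}^d$, where $X\sim p$. The maximum entropy problem is
$$\Psi(\boldsymbol\phi,\boldsymbol\gamma,\mathcal F,k)=\max\Big\{\frac{H(S)}{k^2}:\ S\text{ a model on }k\text{ vertices},\ |\boldsymbol t(S,\mathcal F)-\boldsymbol\phi|\le\boldsymbol\gamma\Big\}.$$

**Theorem 1.** *Let $p$ be an atomless distribution on $[0,1]$ and let $0<\delta<1/2$. Choose $T>0$ with $S_p(1/T)\le\delta/50$, and fix*
$$d\ge T,\qquad 0<\beta<2e^{-T},\qquad \gamma>\delta.$$
*There is $k_0$ such that for every fixed $k\ge k_0$ and all sufficiently large $n$,*
$$\Psi(\boldsymbol\phi(p),\beta,\mathcal F^d,k)-o(1)\ \le\ \frac1{n^2}\log|\mathsf{Hist}(p,F,\delta)|\ \le\ \Psi(\boldsymbol\phi(p),\gamma,\mathcal F^d,k).$$
*For $1/2\le\delta<1$ the same holds with any prescribed $\epsilon>0$ added on the right, where $k_0$ now also depends on $\epsilon$.*

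If $p$ has density at most $b$, take $T=50b/\delta$, $\beta=e^{-T}$ and $\gamma=2\delta$. Then $\gamma=O(\delta)$ and $\beta\ge e^{-d}\ge e^{-d}\,\delta e^{-1/\delta}$, so $\beta=\Omega_d(\delta e^{-1/\delta})$. This is Theorem 1 of [1].

**Remark 1 (range of parameters).** The explicit inner radius of [1, Lemma 5] is
$$e^{-T}\Big(\frac{\delta}{51}-S_p(1/T)\Big)-\frac{T^{d+1}}{d!\,d}.$$
It is less than $e^{-T}$, and it is positive only if $S_p(1/T)<\delta/51$ and $d>T$. The outer radii produced by [1, Lemma 4 and Theorem 2] exceed $\delta$. Theorem 1 therefore covers all these choices. Its upper bound also holds for $d<T$, since removing constraints can only increase $\Psi$.

Some restriction on $\delta$ is necessary for a vanishing error. If $F$ is an edge, $p$ is uniform and $\delta>1/2$, then almost every graph is in the histogram. Its exponent is then $\frac12\log2$, whereas $\Psi\le\frac12(1-\frac1k)\log2$.

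**Remark 2 (normalization).** In [1] the $m$th moment is multiplied by a constant $c_m$ that converts it into the density of $F^m$. Testing on the complete graph shows that this constant must be $1$, which is the value we use, including in Remark 1. The formula printed in [1] gives $1/2$ when $F$ is an edge and $m=2$.

Also, [1] describes $t(S,F)$ by sampling vertices both with and without replacement. The two versions differ by $O(1/k)$. Since the inequalities on $\beta$ and $\gamma$ are strict, Theorem 1 holds for either.

## 5 Exchangeable Random Graphs

A random graph $G$ on $[n]$ is *exchangeable* if relabeling its vertices preserves its law. Write $G[K]$ for the subgraph induced on $K$, and $G[k]$ when $K=[k]$. The next lemma says that $G[k]$ is close to a mixture of models that retains almost all of the entropy per pair.

**Lemma 1.** *Let $G$ be exchangeable, with $k\ge2$ and $n\ge k+\sqrt n$. There is a random model $S$ on $k$ vertices, taking finitely many values, such that a graph $\Gamma$ drawn from $S$ satisfies*
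$$\mathrm{TV}(G[k],\Gamma)\le k^{3/2}n^{-1/4},\qquad\text{and}\qquad \frac{\mathbb EH(S)}{k^2}\ge\frac{H(G)}{n^2}-\frac1{2k}-\frac1{\sqrt n}.$$

*Proof.* Let $G_{ij}$ be the edge indicators. For $W\subseteq[n]$, let $Z_W$ list the indicators of all pairs that meet $W$. By exchangeability,
$$a_\ell=H(G_{ij}\mid Z_W),\qquad |W|=\ell,\quad i,j\notin W,$$
depends only on $\ell$, and $1\ge a_0\ge a_1\ge\dots\ge a_{n-2}\ge0$. By telescoping, the differences $a_\ell-a_{\ell+k-2}$ for $0\le\ell\le\sqrt n$ sum to at most $k$. Fix $\ell\le\sqrt n$ with
$$a_\ell-a_{\ell+k-2}\le k/\sqrt n.$$
Take an $\ell$-set $W$ disjoint from $[k]$, and define $s_{ij}=\Pr(G_{ij}=1\mid Z_W)$ for $i<j\le k$. Then $\mathbb EH(S)=\binom k2a_\ell$.

Expose the pairs of $[n]$ in lexicographic order. A pair $i<j$ comes after all pairs that meet $[i-1]$, so
$$H(G)\le\sum_{i<j\le n}a_{i-1}\le\ell n+\frac{n^2}2a_\ell.$$
Since $\mathbb EH(S)/k^2\ge a_\ell/2-1/(2k)$, this gives the entropy bound.

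Next, every pair in $[k]$ other than $\{i,j\}$ meets $[k]\setminus\{i,j\}$. The chain rule therefore gives
$$H(G[k]\mid Z_W)\ge\sum_{i<j\le k}H\big(G_{ij}\mid Z_{W\cup([k]\setminus\{i,j\})}\big)=\binom k2a_{\ell+k-2}.$$
Given $Z_W$, the law of $\Gamma$ is the product of the edge marginals of $G[k]$. The relative entropy of a law from the product of its marginals is the sum of the marginal entropies minus the joint entropy. Its expectation here is
$$\mathbb EH(S)-H(G[k]\mid Z_W)\le\binom k2\frac{k}{\sqrt n}.$$
Apply Pinsker's inequality for each value of $Z_W$, and average using concavity of the square root. ∎

## 6 Proof of Main Result

Define the *densities set*
$$B^n_{\mathcal F}(\boldsymbol\phi,\boldsymbol\gamma)=\{G\text{ on }[n]:\ |\boldsymbol t(G,\mathcal F)-\boldsymbol\phi|\le\boldsymbol\gamma\}.$$
Subsection 6.1 places the histogram between two such sets, and Subsection 6.2 does the counting.

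### 6.1 Reduction to Vector of Densities

**Lemma 2.** *If $Y\sim p_G^F$, then $\mathbb EY^m=t(G,F^m)+O(1/n)$ for each fixed $m$, uniformly in $G$.*

*Proof.* Choose a uniform vertex $u$, and then $m$ independent uniform injections of $V(F)$ that send the root to $u$. All of them are embeddings with probability $\mathbb EY^m$. By the collision bound, with probability $1-O(1/n)$ their images are disjoint apart from $u$. Conditioned on this event, they form a uniform injection of $V(F^m)$. ∎

**Lemma 3.** *Let $X\sim p$ and $Y\sim q$ take values in $[0,1]$, and let $0<\delta<1$.*

*(a) If $\mathsf{KS}(p,q)\le\delta$, then $|\mathbb EX^m-\mathbb EY^m|\le\delta$ for all $m\ge1$.*

*(b) If $S_p(1/T)\le\delta/50$ and $|\mathbb EX^m-\mathbb EY^m|\le2e^{-T}$ for all integers $1\le m\le T$, then $\mathsf{KS}(p,q)\le\delta$.*

*Proof.* Put $\Delta=Q-P$. Part (a) follows from the identity
$$\mathbb EX^m-\mathbb EY^m=\int_0^1mx^{m-1}\Delta(x)\,dx.\tag{1}$$

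For (b), covering $[0,1]$ by intervals of length $1/T$ gives $1\le(T+1)\delta/50$, so $T\ge\delta T\ge49$. Suppose that $M=\sup|\Delta|>\delta$, and pick $x_0$ with $|\Delta(x_0)|>(M+\delta)/2$. Let $I$ be the interval of length $25/T$ that starts at $x_0$ if $\Delta(x_0)>0$, and ends at $x_0$ otherwise. Since $Q$ is monotone and $p(I)\le\delta/2$, the function $\Delta$ has constant sign on $I$, and $|\Delta|\ge M/2$ there. In particular $I\subseteq[0,1]$.

We test $\Delta$ against a polynomial concentrated at the midpoint $c$ of $I$. Take an odd integer $N$ with $T/4\le N<T/4+2$. The Chebyshev polynomial $C_N$ is odd and satisfies $|C_N(y)|=|\sin(N\arcsin y)|$ on $[-1,1]$. Set
$$R(x)=\Big(\frac{C_N(x-c)}{x-c}\Big)^2.$$
For $|y|\le1/N$ we have $|C_N(y)|\ge\sin(N|y|)\ge N|y|\sin1$. Hence $\int_IR\ge2N\sin^21\ge0.35\,T$. Also $R(x)\le(x-c)^{-2}$ on $[0,1]$, so $\int_{[0,1]\setminus I}R\le0.16\,T$. Therefore
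$$\Big|\int_0^1\Delta R\Big|\ge\frac M2\cdot0.35\,T-M\cdot0.16\,T\ge0.015\,\delta T>0.7.$$

On the other hand, consider the submultiplicative norm $\|\sum u_iy^i\|=\sum|u_i|2^i$. The recurrence $C_{j+1}=2yC_j-C_{j-1}$, with $C_0=1$ and $C_1=y$, gives $\|C_j\|\le5^j$. As $0\le c\le1$, the absolute values of the coefficients of $R(x)$ sum to at most $25^N$. Since $\deg R+1=2N-1\le T$, identity (1) yields
$$\Big|\int_0^1\Delta R\Big|\le2e^{-T}25^N\le1250\,(\sqrt5/e)^T<0.1,$$
where we used $T\ge49$. This is a contradiction. ∎

For $p,\delta,T,d$ as in Theorem 1, any fixed $\beta'<2e^{-T}$ and $\gamma'>\delta$, and all large $n$, the two lemmas give
$$B^n_{\mathcal F^d}(\boldsymbol\phi(p),\beta')\subseteq\mathsf{Hist}(p,F,\delta)\subseteq B^n_{\mathcal F^d}(\boldsymbol\phi(p),\gamma').\tag{2}$$

### 6.2 Densities Set Size

Let $\mathcal F$ be any family of $d$ graphs, and abbreviate $\boldsymbol t(\cdot)=\boldsymbol t(\cdot,\mathcal F)$.

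**Theorem 2.** *Fix $0<\epsilon<1$ and $k\ge d\bar r^2/\epsilon^3$. The following hold for all sufficiently large $n$.*

*(a) For every nonempty set $\mathcal A$ of graphs on $[n]$ that is closed under relabeling, there are $G\in\mathcal A$ and a model $S$ on $k$ vertices with*
$$|\boldsymbol t(S)-\boldsymbol t(G)|\le\epsilon,\qquad \frac1{n^2}\log|\mathcal A|\le\frac{H(S)}{k^2}+\epsilon.$$

*(b) For every model $S$ on $k$ vertices,*
$$\frac1{n^2}\log|B^n_{\mathcal F}(\boldsymbol t(S),\epsilon)|\ge\frac{H(S)}{k^2}-o(1).$$

*Proof.* (a) The vector $\boldsymbol t$ takes at most $(n^{\bar r}+1)^d$ values on $\mathcal A$. Let $\boldsymbol\tau$ be a most frequent one, and let $G$ be uniform among the members of $\mathcal A$ with $\boldsymbol t(G)=\boldsymbol\tau$. Then $G$ is exchangeable and $H(G)\ge\log|\mathcal A|-O(\log n)$.

Condition on $G$, and let $K$ be a uniform $k$-subset of $[n]$. For $J\in\mathcal F$, the mean of $t(G[K],J)$ is $t(G,J)$. Its second moment is the probability that two independent uniform injections of $V(J)$ into $K$ are both embeddings. Conditioned on having disjoint images, they form a uniform pair of disjoint injections into $[n]$. Two applications of the collision bound show that the second moment is at most $t(G,J)^2+\bar r^2/k+\bar r^2/n$. Summing the variances and using exchangeability,
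$$\mathbb E\|\boldsymbol t(G[k])-\boldsymbol\tau\|_2^2\le\epsilon^3+o(1).$$

Take $S$ and $\Gamma$ from Lemma 1. By definition, $\boldsymbol t(S)=\mathbb E[\boldsymbol t(\Gamma)\mid S]$. Jensen's inequality and the total variation bound give
$$\mathbb E\|\boldsymbol t(S)-\boldsymbol\tau\|_2^2\le\mathbb E\|\boldsymbol t(\Gamma)-\boldsymbol\tau\|_2^2\le\epsilon^3+o(1).$$
By Markov's inequality, the condition $|\boldsymbol t(S)-\boldsymbol\tau|\le\epsilon$ fails with probability at most $\epsilon+o(1)<1$. Since $0\le H(S)/k^2\le1/2$, some realization $S_0$ satisfies this condition and has
$$\frac{H(S_0)}{k^2}\ge\frac{\mathbb EH(S)}{k^2}-\frac\epsilon2-o(1)\ge\frac{\log|\mathcal A|}{n^2}-\frac1{2k}-\frac\epsilon2-o(1).$$
The error terms are uniform in $\mathcal A$, and $1/k<\epsilon$. This proves (a).

(b) Split $[n]$ into $k$ classes whose sizes differ by at most one. For $i<j$, join each vertex of class $i$ to each vertex of class $j$ independently with probability $s_{ij}$. The resulting graph $G$ has $H(G)=n^2H(S)/k^2+o(n^2)$.

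Under a uniform injection, the classes of the vertices of $J\in\mathcal F$ are asymptotically independent and uniform. Independent uniform classes are distinct with probability at least $1-\bar r^2/(2k)$. Hence
$$|\mathbb E\,t(G,J)-t(S,J)|\le\frac{\bar r^2}{2k}+o(1)\le\frac\epsilon2+o(1).$$
Injections with disjoint images involve independent edges, so $\operatorname{Var}t(G,J)\le\bar r^2/n$. By Chebyshev's inequality, $G$ lies in $B=B^n_{\mathcal F}(\boldsymbol t(S),\epsilon)$ with probability $1-o(1)$. Conditioning on whether it does gives
$$H(G)\le\log2+\log|B|+\Pr(G\notin B)\binom n2\log2=\log|B|+o(n^2).\qquad∎$$

*Proof of Theorem 1.* Write $\mathsf{Hist}=\mathsf{Hist}(p,F,\delta)$ and $\boldsymbol\phi=\boldsymbol\phi(p)$, and take $\mathcal F=\mathcal F^d$.

*Lower bound.* Choose $\epsilon>0$ with $\beta+\epsilon<2e^{-T}$. If no model is feasible at radius $\beta$, there is nothing to prove. Otherwise let $S$ be a maximizer. By (2), $B^n_{\mathcal F}(\boldsymbol t(S),\epsilon)\subseteq\mathsf{Hist}$, and Theorem 2(b) applies.

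*Upper bound.* We may assume that $\mathsf{Hist}$ is nonempty. Let $0<\epsilon<1$ satisfy $\epsilon\le(\gamma-\delta)/4$, and apply Theorem 2(a) to $\mathcal A=\mathsf{Hist}$, obtaining $G$ and $S$. By (2) with $\gamma'=\delta+(\gamma-\delta)/4$,
$$|\boldsymbol t(S)-\boldsymbol\phi|\le\frac{\gamma+\delta}2,\qquad\frac1{n^2}\log|\mathsf{Hist}|\le\frac{H(S)}{k^2}+\epsilon.\tag{3}$$
This proves the upper bound with an additive $\epsilon$, for every $\delta<1$.

*Removing $\epsilon$ when $\delta<1/2$.* We gain entropy by moving $S$ towards the model $U$ whose entries all equal $1/2$. Since $P$ is continuous, there are $x<y$ with $P(x)>\delta$ and $P(y)<1-\delta$. Any distribution within KS distance $\delta$ of $p$ gives mass at least $P(x)-\delta$ to $[0,x]$, and at least $1-\delta-P(y)$ to $(y,1]$. Its variance is therefore at least $2v$, for some $v=v(p,\delta)\in(0,1)$. Use (3) with
$$\epsilon=\frac{\lambda v^2}{32f^2},\qquad\text{where}\quad\lambda=\min\Big\{1,\frac{\gamma-\delta}{df}\Big\}.$$
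By Lemma 2 applied to $G$,
$$t(S,F^2)-t(S,F)^2\ge2v-3\epsilon-O(1/n)\ge v.$$
The same expression vanishes at $U$.

The density of $F^m$ in a model is an average of products of $mf$ entries. It therefore changes by at most $mf$ times the average absolute change of an entry. If $\alpha$ is the average of $|s_{ij}-1/2|$, comparing $S$ with $U$ gives $v\le4f\alpha$. Pinsker's inequality, in the form $\log2-h(s)\ge2(s-1/2)^2$, now yields
$$H(U)-H(S)\ge2\binom k2\alpha^2\ge\frac{k^2v^2}{32f^2}.$$

Let $S'=(1-\lambda)S+\lambda U$. By concavity, $H(S')\ge H(S)+\epsilon k^2$. Each density moves by at most $df\lambda/2\le(\gamma-\delta)/2$. By (3), $S'$ is feasible at radius $\gamma$, and $n^{-2}\log|\mathsf{Hist}|\le H(S')/k^2$. ∎

## 7 The effective radius revisited

The regularity conditions of [1] come from its Theorem 2, which estimates the size of a densities set by the entropy of a single maximizer $S^*$. The error there is $5h(\rho/(4k^2))+2\epsilon+o(1)$, where $\rho$ is an *effective radius* defined through a Jacobian. In that proof, $\rho$ serves to supply a model within distance $\rho$ of $S^*$ whose densities lie well inside the constraint box.

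Theorem 1 needs no such model. For comparison, we show that the estimate follows whenever one exists. We take its existence as a hypothesis and do not derive it from the Jacobian. Some hypothesis is needed, because the densities set is empty if $\boldsymbol\gamma=0$ and $\boldsymbol\phi$ has an irrational entry.

**Corollary 1.** *Let $\epsilon,k$ be as in Theorem 2, and let $S^*$ attain $\Psi(\boldsymbol\phi,\boldsymbol\gamma+5\epsilon^{1/\bar r},\mathcal F,k)$. Suppose that a model $S$ satisfies $|\boldsymbol t(S)-\boldsymbol\phi|\le\boldsymbol\gamma-\epsilon$ and $\sum_{i<j}|s_{ij}-s^*_{ij}|\le\rho\le\binom k2$. Then*
$$\Big|\frac1{n^2}\log|B^n_{\mathcal F}(\boldsymbol\phi,\boldsymbol\gamma)|-\frac{H(S^*)}{k^2}\Big|\le4h\Big(\frac\rho{4k^2}\Big)+\epsilon+o(1).$$

*Proof.* Theorem 2 places the normalized logarithm between $H(S)/k^2-o(1)$ and $H(S^*)/k^2+\epsilon$. Since $h$ is concave and symmetric with $h(0)=0$, we have $|h(x)-h(y)|\le h(|x-y|)\le8h(|x-y|/8)$. Apply Jensen's inequality with weight $2/k^2$ on each pair and the remaining weight at $0$. This gives $(H(S^*)-H(S))/k^2\le4h(\rho/(4k^2))$. ∎

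## 8 Summary and Discussion

The proof uses the symmetry of the set being counted in place of a structure theorem for each of its members. One decreasing sequence of conditional entropies both bounds the size of the set and shows that the edges in a $k$-set are nearly independent. The maximum entropy problem constrains expected densities, so Jensen's inequality then does the work of a counting lemma.

The argument also gives a much smaller dimension than the regularity lemma does. Fix $F$ and a distribution $p$ of density at most $b$, and take $\delta\le1/4$, $T=50b/\delta$, $d=\lceil T\rceil$, $\beta=e^{-T}$ and $\gamma=2\delta$. The choices in Section 6, with $\epsilon=\beta/2$ in the lower bound, give $k_0=e^{O(1/\delta)}$.

We have not addressed how close the two values of $\Psi$ in Theorem 1 are to each other. This is the continuity question for vector constraints raised in [1].

## References

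[1] S. Stein Ioushua and O. Shayevitz, "On the number of graphs with a given histogram," arXiv:2202.01563.

[2] G. Kozma and W. Samotij, "Lower tails via relative entropy," arXiv:2104.04850.

[3] S. Chatterjee and S. R. S. Varadhan, "The large deviation principle for the Erdős–Rényi random graph," *European J. Combin.*, vol. 32, 2011.

[4] H. Hatami, S. Janson, and B. Szegedy, "Graph properties, graph limits and entropy," arXiv:1312.5626.

[5] E. Lubetzky and Y. Zhao, "On the variational problem for upper tails in sparse random graphs," arXiv:1402.6011.

[6] P. Dupuis and G. S. Medvedev, "The large deviation principle for interacting dynamical systems on random graphs," arXiv:2007.13899.

[7] S. Chatterjee and A. Dembo, "Nonlinear large deviations," arXiv:1401.3495.

[8] F. Augeri, "A transportation approach to the mean-field approximation," arXiv:1903.08021.

[9] T. Austin, "On exchangeable random variables and the statistics of large graphs and hypergraphs," arXiv:0801.1698.

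[10] M. Berta, L. Gavalakis, and I. Kontoyiannis, "A third information-theoretic approach to finite de Finetti theorems," arXiv:2304.05360.

[11] Y. Ishigami, "A simple regularization of graphs," arXiv:0904.4927.

[12] L. Lovász, *Large Networks and Graph Limits*. American Mathematical Society, 2012.

[13] C.-G. Esseen, "Fourier analysis of distribution functions. A mathematical study of the Laplace–Gaussian law," *Acta Math.*, vol. 77, 1945.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
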